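\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D(P\|Q)}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of High-Probability Regret Bounds\\ for the Prediction of Stochastic Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a learner that predicts a sequence with distribution $P$ by acting optimally for another distribution $Q$. Frey, Manton, and Zhu bounded its regret with high probability, once in terms of variational distance and once in terms of Kullback-Leibler divergence. We give a short, self-contained proof of both bounds in their full generality. The idea is to examine the regret under $Q$ as well as under $P$. Both bounds then follow from one exponential moment computation and the inequality $1+u\le e^u$, without Pinsker's inequality or the chain rule for divergence. The proof also lowers all constants, and we show that the resulting leading constants are optimal.
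\end{abstract}

\section{Introduction}
The problem of predicting the next outcome of a random process from its past goes back at least to \citet{shannon1951}. When the distribution $P$ of the process is unknown, a standard strategy is to choose a substitute $Q$ and make the predictions that would be optimal if $Q$ were correct. The cost of doing so is the \emph{regret}, the extra loss relative to a predictor that knows $P$.

This paper concerns bounded losses, a finite horizon $T$, and arbitrary dependence between outcomes. In this scenario, \citet{merhav1998} bounded the expected regret, and \citet{frey2026} obtained bounds that hold with probability at least $1-\delta$. Our contributions are the following:
\begin{itemize}
\item We give a simpler proof of the main theorem of \citet{frey2026}, with smaller constants and no additional assumptions (Theorem~\ref{thm:main}). It uses no outside result beyond calculus and basic measure theory.
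\item We show that the new leading constants cannot be lowered (Theorem~\ref{thm:lower}). This also recovers the impossibility result of \citet{frey2026}.
\end{itemize}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:notation} sets up the problem. Section~\ref{sec:results} states the results and compares the two proofs. Section~\ref{sec:universal} treats universal prediction, and Section~\ref{sec:limits} discusses limitations. The complete proof of the main theorem is in Appendices~\ref{app:moment}--\ref{app:main}.

\section{Related works}
\label{sec:related}
\textbf{Prediction of stochastic sequences.}
Expected regret under a mismatched distribution was analyzed by \citet{merhav1998} and \citet{hutter2003}. For countable Bayesian mixtures, \citet{hutter2007} and \citet{lattimore2013} gave tail bounds on the cumulative Hellinger and Kullback-Leibler errors of the predictive distributions. The closest work is \citet{frey2026}. Their proof is the only earlier proof of Theorem~\ref{thm:fmz} that we know of. We keep their bound on the conditional mean of the regret in one round, which takes one line to reprove. Our lower bound also adapts their device of letting the first outcome decide whether $Q$ is wrong.

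\textbf{Exponential moments.}
The computation behind Lemma~\ref{lem:moment} is the classical one of \citet{hoeffding1963} and \citet{azuma1967}. Conditions of the form $\E e^{Y-C}\le1$ are studied by \citet{grunwald2023} as \emph{exponential stochastic inequalities}. Their Section~2.6 gives a Markov-type inequality in which such a condition replaces nonnegativity, and Lemma~\ref{lem:tail} is a statement of the same kind.

\textbf{Change of measure.}
Proving concentration under a convenient measure and transferring it to the true one is a standard method for generalization bounds. \citet[Lemma 9]{bassily2018} use the inequality $P(A)\log(1/Q(A))\le\KL+\log2$ for this purpose; see also \citet{issa2019} and \citet{hellstrom2020}. The divergence case of Lemma~\ref{lem:tail} is a variant of that inequality. In online learning, \citet{voitovych2026} combine a supermartingale under a reference measure with the Donsker-Varadhan formula to bound expected regret.

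We claim none of these techniques as new. Our contribution is to apply them to the realized regret of the $Q$-optimal policy in a way that yields both bounds of \citet{frey2026} at once.

\section{Notations and statement of the mismatched prediction problem}
\label{sec:notation}
Let $\mathcal Z$ and $\mathcal B$ be measurable spaces, and let $\ell:\mathcal B\times\mathcal Z\to[0,L]$ be a measurable loss with $L>0$. Let $P$ and $Q$ be probability measures on $\mathcal Z^T$. We denote the coordinates by $Z_1,\dots,Z_T$ and write $Z_{<t}:=(Z_1,\dots,Z_{t-1})$.

As in \citet{frey2026}, each $R\in\{P,Q\}$ is assumed to admit Markov kernels $K_R^{(t)}$ for the distribution of $Z_t$ given $Z_{<t}$. With the abbreviation $R_t:=K_R^{(t)}(Z_{<t},\cdot)$, this means that for all bounded measurable $h$,
\begin{equation}
\label{eq:kernel}
\E_R\, h(Z_{<t},Z_t)=\E_R\int h(Z_{<t},z)\,R_t(dz).
\end{equation}
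The learner's prediction $B_t$ and the optimal prediction $B_t^*$ are measurable functions of $Z_{<t}$, assumed to exist, such that
\begin{equation}
\label{eq:policy}
B_t\in\argmin_{b\in\mathcal B}\int\ell(b,z)\,Q_t(dz),
\qquad
B_t^*\in\argmin_{b\in\mathcal B}\int\ell(b,z)\,P_t(dz).
\end{equation}
Ties may be broken arbitrarily. The \emph{average per-round regret} is
\[
\Delta:=\frac1T\sum_{t=1}^T\big(\ell(B_t,Z_t)-\ell(B_t^*,Z_t)\big).
\]
The mismatch between $P$ and $Q$ is measured by
\[
v_t:=\sup_G|P_t(G)-Q_t(G)|,
\qquad
V_T:=\frac1T\sum_{t=1}^T\E_P v_t,
\qquad
\KL:=\E_P\log\frac{dP}{dQ}.
\]
The supremum is over measurable subsets of $\mathcal Z$, logarithms are natural, and $\KL:=\infty$ unless $P\ll Q$. Statements involving $v_t$ presuppose that it is measurable, as the definition of $V_T$ does.

\section{Results for the mismatched prediction problem}
\label{sec:results}
The result we reprove is the following.

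\begin{theorem}[\citealp{frey2026}, Theorem 4]
\label{thm:fmz}
Let $\delta\in(0,1]$. Each of the bounds
\[
\Delta<\frac{4LV_T}{\delta}+\frac{2\sqrt2L}{\sqrt T}\sqrt{\log\frac2\delta},
\qquad
\Delta<2L\sqrt{\frac{\KL}{T\delta}}+\frac{2\sqrt2L}{\sqrt T}\sqrt{\log\frac2\delta}
\]
has $P$-probability at least $1-\delta$.
\end{theorem}

Although the data follow $P$, the regret is a fixed function on $\mathcal Z^T$, so we may also integrate it against $Q$. Under $Q$ the learner is the optimal predictor, and the regret of each round has conditional mean at most $0$. Under $P$ this mean is at most $2Lv_t$. One computation turns both facts into exponential moment bounds.

\begin{lemma}
\label{lem:moment}
For $\lambda>0$, let $Y:=\lambda T\Delta/L-T\lambda^2/2$. Then
\[
\E_Q\,e^{Y}\le1
\qquad\text{and}\qquad
\E_P\,e^{Y-2\lambda\sum_t v_t}\le1.
\]
\end{lemma}

The proof is in Appendix~\ref{app:moment}. Each conclusion gives an inequality $\E_Pe^{Y-C}\le1$, the first with $C=\log(dP/dQ)$ and the second with $C=2\lambda\sum_tv_t$. The next lemma converts such an inequality into a tail bound that depends on $C$ only through its mean.

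\begin{lemma}
\label{lem:tail}
Let $Y$ and $C$ be real random variables such that $\E C$ is finite, $\E e^{-C}\le1$, and $\E e^{Y-C}\le1$. For $\delta\in(0,1]$, with probability at least $1-\delta$,
\[
Y<\frac{\E C}{\delta}+\log\frac e\delta.
\]
\end{lemma}

This follows from $1+u\le e^u$, as shown in Appendix~\ref{app:tail}. Substituting the two choices of $C$ gives a sharper form of Theorem~\ref{thm:fmz}.

\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1]$. Each of the bounds
\begin{align}
\label{eq:tv}
\Delta&<\frac{2LV_T}{\delta}+L\sqrt{\frac2T\log\frac e\delta},\\
\label{eq:kl}
\Delta&<L\sqrt{\frac2T\left(\frac{\KL}{\delta}+\log\frac e\delta\right)}
\end{align}
has $P$-probability at least $1-\delta$.
\end{theorem}

Appendix~\ref{app:main} carries out the substitution and deduces Theorem~\ref{thm:fmz}.

For comparison, the proof of \citet{frey2026} works under $P$ throughout. It bounds $\Delta$ in terms of $\sum_tv_t$ by the Azuma-Hoeffding inequality, extended to supermartingales through the Doob decomposition, and then applies Markov's inequality and a union bound. Reaching $\KL$ from $\sum_tv_t$ takes three further tools: Pinsker's inequality in each round, Jensen's inequality across rounds, and the chain rule for divergence. The last of these rests on a theorem that factors $dP/dQ$ into conditional densities.

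In our proof the divergence bound does not pass through $v_t$, so these three tools and the factorization theorem drop out. The concentration step is proved directly, and it is done once for both bounds. Some step of this kind is unavoidable. If $P=Q$ generates fair bits, the loss is $\ind_{b\ne z}$, and $B_t=1$, $B_t^*=0$, then Theorem~\ref{thm:fmz} is a sub-Gaussian tail bound for the simple random walk.

\begin{remark}
Avoiding the chain rule also matters for generality, because it can fail for kernels on arbitrary measurable spaces. Equip $[0,1]$ with the $\sigma$-algebra of countable and co-countable sets, and let $\mu$ be $0$ on the former and $1$ on the latter. Since $\mu(G\cap G')=\mu(G)\mu(G')$, both $K_P^{(2)}(z,G):=\ind_G(z)$ and $K_Q^{(2)}(z,G):=\mu(G)$ are kernels for $P=Q=\mu\otimes\mu$. Their divergence is infinite for every $z$, although $\KL=0$. Our proof covers such spaces as well.
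\end{remark}

The terms $2LV_T/\delta$ and $L\sqrt{2\KL/(T\delta)}$ supplied by Theorem~\ref{thm:main} cannot be multiplied by any factor below $1$, whatever vanishing remainder is allowed.

\begin{theorem}
\label{thm:lower}
Let $\mathcal Z=\mathcal B=\{0,1,2\}$ and $\ell(b,z)=\ind_{b\ne z}$. Fix $\delta,\rho\in(0,1)$ and a sequence $\varepsilon_T\to0$. For all large $T$, there are $P$, $Q$, and predictions satisfying \eqref{eq:policy} such that
\[
P\left(\Delta\ge\rho\max\left\{\frac{2V_T}{\delta},\sqrt{\frac{2\KL}{T\delta}}\right\}+\varepsilon_T\right)>\delta.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. To recover Theorem~5 of \citet{frey2026}, let $c>0$, $\alpha<1$, $\beta<1/2$, and a remainder $\varepsilon(T,\delta)$ that vanishes as $T\to\infty$ be given. Take $\rho=1/2$, choose $\delta$ so small that $c\delta^{1-\alpha}\le1$ and $c\delta^{1/2-\beta}\le1/\sqrt2$, and set $\varepsilon_T:=\varepsilon(T,\delta)$. Then, with probability more than $\delta$, the regret is at least both $cV_T\delta^{-\alpha}+\varepsilon(T,\delta)$ and $c\sqrt{\KL/T}\,\delta^{-\beta}+\varepsilon(T,\delta)$.

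\section{Applying the results to universal prediction}
\label{sec:universal}
In universal prediction, $Q$ is a mixture over a known family that contains $P$. The rates in \citet[Table 1]{frey2026} come from inserting known estimates of $\KL$ into Theorem~\ref{thm:fmz}, so they also follow from \eqref{eq:kl}. For instance, if the mixture gives weight $w>0$ to $P$, then $P\le Q/w$. Hence $\KL\le\log(1/w)$, and the rate is $\mathcal O(T^{-1/2}\delta^{-1/2})$.

In this case, working under $Q$ gives more. For $\delta\in(0,1)$, choose $\lambda>0$ with $T\lambda^2/2=\log(1/(w\delta))$. The event $\Delta\ge L\lambda$ is then the event $e^Y\ge1/(w\delta)$. By Lemma~\ref{lem:moment} and Markov's inequality, its $Q$-probability is at most $w\delta$. Therefore, with $P$-probability at least $1-\delta$,
\[
\Delta<L\sqrt{\frac2T\log\frac1{w\delta}}.
\]
For countable alphabets, the same order can also be obtained by combining Lemma~2 of \citet{frey2026} with the Hellinger bound of \citet{hutter2007}, as stated in \citet[Theorem 2]{lattimore2013}.

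\section{Limitations and future research directions}
\label{sec:limits}
Most of the simplification concerns the divergence bound, which is the one used for universal prediction. For the variational bound, our argument is a more direct arrangement of the ingredients of \citet{frey2026}. Theorem~\ref{thm:lower} settles only the leading terms, and we do not claim that $\log(e/\delta)$ is optimal. Finally, boundedness of the loss is used only in Lemma~\ref{lem:moment}. Replacing that lemma by a variance-sensitive estimate is a natural route to faster rates for particular losses.

\appendix

\section{Proof of Lemma~\ref{lem:moment}}
\label{app:moment}
The function $g_t(z):=(\ell(B_t,z)-\ell(B_t^*,z))/L$ is determined by $Z_{<t}$ and takes values in $[-1,1]$. By \eqref{eq:policy}, $\int g_t\,dQ_t\le0$, and so
\[
\int g_t\,dP_t\le\int g_t\,dP_t-\int g_t\,dQ_t
=\int_{-1}^1\big(P_t(g_t>s)-Q_t(g_t>s)\big)\,ds\le2v_t.
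\]
Thus $\int g_t\,dR_t\le m_t$ both for $(R,m_t)=(Q,0)$ and for $(R,m_t)=(P,2v_t)$. In either case,
\[
\int e^{\lambda g_t}\,dR_t
\overset{(a)}{\le}\cosh\lambda+m_t\sinh\lambda
\overset{(b)}{\le}(1+\lambda m_t)\cosh\lambda
\overset{(c)}{\le}e^{\lambda m_t+\lambda^2/2}.
\]
Step (a) uses the convexity bound $e^{\lambda x}\le\cosh\lambda+x\sinh\lambda$ on $[-1,1]$. Step (b) uses $m_t\ge0$ and $\tanh\lambda\le\lambda$. Step (c) uses $1+u\le e^u$ and $\cosh\lambda\le e^{\lambda^2/2}$. Hence the $t$-th factor of
\[
e^{Y-\lambda\sum_tm_t}=\prod_{t=1}^Te^{\lambda g_t(Z_t)-\lambda m_t-\lambda^2/2}
\]
has $R_t$-integral at most $1$, while the earlier factors depend only on $Z_{<t}$. Integrating out $Z_T,\dots,Z_1$ in turn by \eqref{eq:kernel} gives $\E_Re^{Y-\lambda\sum_tm_t}\le1$. \qed

\section{Proof of Lemma~\ref{lem:tail}}
\label{app:tail}
Let $y:=1+\E C/\delta$, which is positive because $\E C\ge1-\E e^{-C}\ge0$. The claimed bound fails exactly on the event $A:=\{e^y\le\delta e^Y\}$. Both on $A$ and off $A$,
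\[
1+y\ind_A-C\le e^{y\ind_A-C}\le e^{-C}+\delta e^{Y-C}.
\]
Taking expectations gives $y\,\mathbb P(A)\le\E C+\delta=y\delta$. \qed

\section{Proof of Theorems~\ref{thm:fmz} and~\ref{thm:main}}
\label{app:main}
We apply Lemma~\ref{lem:tail} under $P$ to the variable $Y$ of Lemma~\ref{lem:moment}. After division by $\lambda T$, its conclusion reads
\begin{equation}
\label{eq:master}
\frac\Delta L<\frac\lambda2+\frac1{\lambda T}\left(\frac{\E_PC}{\delta}+\log\frac e\delta\right).
\end{equation}

\paragraph{Variational distance.}
Take $C:=2\lambda\sum_tv_t$, so that $\E_PC=2\lambda TV_T$. The hypotheses of Lemma~\ref{lem:tail} follow from $C\ge0$ and Lemma~\ref{lem:moment}. For $\lambda^2=\frac2T\log\frac e\delta$, inequality \eqref{eq:master} is \eqref{eq:tv}.

\paragraph{Divergence.}
We may assume $\KL<\infty$. The density $f:=dP/dQ$ is positive $P$-almost surely. Take $C:=\log f$, so that $\E_PC=\KL$. The hypotheses of Lemma~\ref{lem:tail} hold because $\E_Pe^{-C}=Q(f>0)\le1$ and, by Lemma~\ref{lem:moment}, $\E_Pe^{Y-C}=\E_Q(e^Y\ind_{f>0})\le1$. For $\lambda^2=\frac2T\big(\KL/\delta+\log\frac e\delta\big)$, inequality \eqref{eq:master} is \eqref{eq:kl}.

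\medskip
This proves Theorem~\ref{thm:main}. Theorem~\ref{thm:fmz} follows because $\sqrt{a+b}\le\sqrt a+\sqrt b$ and $\log(e/\delta)\le2\log(2/\delta)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
\paragraph{Choice of $P$ and $Q$.}
Let $p\in(\delta,1)$ and $\gamma\in(0,1)$. Under both measures, $Z_1$ is $0$ with probability $p$ and $1$ otherwise, and the later outcomes are independent bits given $Z_1$. These bits are fair, with one exception: under $P$ and given $Z_1=0$, each equals $0$ with probability $(1+\gamma)/2$. The symbol $2$ never occurs and is present only to match the alphabet of \citet{frey2026}. Directly from the definitions, $V_T\le p\gamma/2$ and $\KL=p(T-1)k(\gamma)$, where
\[
k(\gamma):=\frac{1+\gamma}2\log(1+\gamma)+\frac{1-\gamma}2\log(1-\gamma)=\frac{\gamma^2}2+\mathcal O(\gamma^4).
\]

\paragraph{Choice of parameters.}
The threshold in the theorem is at most $\gamma'+\varepsilon_T$, where
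\[
\gamma':=\rho\max\left\{\frac{p\gamma}{\delta},\sqrt{\frac{2pk(\gamma)}{\delta}}\right\}.
\]
As $p\downarrow\delta$ and $\gamma\downarrow0$, we have $\gamma'/\gamma\to\rho<1$. We can therefore fix $p$ and $\gamma$, independently of $T$, such that $\gamma'<\gamma$.

\paragraph{Computation of regret.}
Let $B_1=B_1^*$ be a most likely value of $Z_1$. For $t\ge2$, let $B_t=1$ and $B_t^*=0$. These predictions satisfy \eqref{eq:policy}. Under $P$ and given $Z_1=0$, the regrets of rounds $2,\dots,T$ are independent $\pm1$ variables with mean $\gamma$. By the weak law of large numbers,
\[
\liminf_{T\to\infty}P(\Delta\ge\gamma'+\varepsilon_T)\ge p>\delta,
\]
which proves the theorem. \qed

\end{document}
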